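# The Resolution of Smooth Tests of Multivariate Normality against Log-Concave Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth test of Ducharme and Lafaye de Micheaux examines the moments of the data up to an order $K$. This paper determines how much it can miss when the null model is the $m$-variate normal and the alternative is log-concave. Up to absolute constants, the largest total variation distance from normality of a log-concave law with normal moments through order $K$ is $\min(1,m/K)$. Consistency against all log-concave laws at distance $\varepsilon\le 1/2$ therefore requires, and is obtained with, $K$ of order $m/\varepsilon$. No rescaling or data-driven selection of the components of order at most $K$ improves this rate. For $m\ge2$, the same rate governs the undetected non-uniformity of the direction and the undetected dependence between radius and direction. The undetected departure of the radius is $O(K^{-1/5})$ uniformly in the dimension.

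## 1. Introduction

Smooth tests, introduced by Neyman [19], are standard tools for assessing goodness-of-fit (GoF). They compare the data with the null model along orthogonal polynomials of degree at most $K$, and their components can suggest how a rejected model should be corrected.

Ducharme and Lafaye de Micheaux [7] constructed an affine invariant smooth test for elliptical distributions on $\mathbb R^m$. For the multivariate normal (MVN), it extends the test of [16] to every order. Its statistic splits as $\mathcal Q_K=\mathcal U_K+\mathcal I_K+\mathcal R_K$. The three terms are meant to give diagnostic (Dx) information on the uniformity of the direction, the independence of radius and direction, and the law of the radius. The order can be selected from the data as in [14], in practice below a fixed horizon.

Any fixed horizon leaves some alternatives undetected. The goal of this paper is to find how far from the MVN they can be. We call this distance the *resolution* of the test.

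Without a restriction on the alternatives, there is no resolution at all. Gauss–Hermite quadrature gives discrete laws with any prescribed number of normal moments, and these can be smoothed into densities almost singular to every normal law; see [15, 6]. We therefore consider log-concave alternatives. This nonparametric class is affine invariant and its members have all moments. It contains the normal, Laplace, logistic and Pearson type II examples of [7].

Earlier work does not give the resolution over this class. Janssen [10] shows that any GoF test has appreciable local power in only finitely many directions, but this does not measure the fixed alternatives that are missed. Moment matching bounds such as those of [11] concern metrics weaker than total variation. For isotropic log-concave laws, Meckes and Meckes [17] bound total variation by $C\sqrt{m\,d_{BL}}$, where $d_{BL}$ is the bounded Lipschitz distance. It follows that the resolution tends to zero with $K$ for each fixed $m$. Stability estimates for convex bodies with common moments appear in [13]. We know of no earlier matching bounds in $m$ and $K$.

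In this paper, we show that the resolution is of exact order $\min(1,m/K)$. Section 2 reduces the question to a moment problem. Section 3 solves that problem and gives the consequences for the choice of $K$. Section 4 treats the three departures behind the $\mathcal Q=\mathcal{UIR}$ decomposition. Open points are collected in Section 5, and the proofs are in Appendix A.

## 2. The Smooth Test and its Blind Alternatives

Let $\gamma=N(0,\mathbf I_m)$. Write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\gamma)$. Let $\mathcal P_k$ be the polynomials of degree at most $k$, and $\Pi_k$ the orthogonal complement of $\mathcal P_{k-1}$ in $\mathcal P_k$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Let $X_1,\dots,X_n$ be independent with law $P$. Put $\hat Y_i=\mathbf S^{-1/2}(X_i-\bar X)$, where $\mathbf S$ is the empirical covariance matrix. For the MVN null hypothesis, the global statistic of [7] is
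$$
\mathcal Q_K=n\sum_{k=3}^K\sum_{j,\ell}\Big(\frac1n\sum_{i=1}^n\pi_{k,j,\ell}(\hat Y_i)\Big)^2, \tag{2.1}
$$
where $\{\pi_{k,j,\ell}\}$ is an orthonormal basis of $\Pi_k$ made of products of radial functions and spherical harmonics. Grouping its terms gives $\mathcal U_K,\mathcal I_K,\mathcal R_K$. These statistics depend only on the sample moments of order at most $K$. Their scaled versions, which follow [8], depend only on those of order at most $2K$.

For $K\ge2$, define the class of *blind* laws
$$
\mathcal B(m,K)=\Big\{P:\ P\text{ has a log-concave density on }\mathbb R^m,\ \int q\,dP=\int q\,d\gamma\ \text{ for all }q\in\mathcal P_K\Big\}.
$$
The following consequence of standard limit theorems explains the name. The standardized version of a law with mean $\mu$ and covariance $\Sigma$ is the law of $\Sigma^{-1/2}(X-\mu)$.

**Proposition 2.1.** *Fix $m\ge1$ and $K\ge3$, and let $n\to\infty$.*

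*i) If $P$ has a log-concave density and its standardized version is not in $\mathcal B(m,K)$, then $\mathcal Q_K/n$ converges almost surely to a positive constant.*

*ii) Let $P\in\mathcal B(m,2K)$. Let $\varphi_n$ be any tests, possibly randomized, that depend on the data only through the sample moments of order at most $K$. Then $\mathbb E_P\varphi_n-\mathbb E_\gamma\varphi_n\to0$.*

With $\mathrm{TV}(P,G)=\sup_E|P(E)-G(E)|$, we measure the departure from the null model by the affine invariant quantity
$$
\Delta_{\mathcal Q}(P)=\inf\{\mathrm{TV}(P,G):\ G\text{ a nonsingular normal law}\}.
$$

## 3. The resolution of the global test

### 3.1. The main result

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, for all $m\ge1$ and $K\ge2$:*

*i) Every $P\in\mathcal B(m,K)$ satisfies*
$$
\Delta_{\mathcal Q}(P)\le \mathrm{TV}(P,\gamma)\le\big\|\sqrt{dP/d\gamma}-1\big\|\le C\,\frac mK .
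$$

*ii) Some $P\in\mathcal B(m,K)$ satisfies*
$$
\Delta_{\mathcal Q}(P)\ge1-\exp(-c\,m/K).
$$

Combining this with Proposition 2.1, whose second part we apply at order $2K$, gives the statistical form of the result.

**Corollary 3.2.** *Fix $m\ge1$ and $K\ge3$, and let $n\to\infty$.*

*i) The test based on $\mathcal Q_K$, at any fixed level in $(0,1)$, is consistent against every log-concave density with $\Delta_{\mathcal Q}>Cm/K$.*

*ii) There is a log-concave law $P$ with $\Delta_{\mathcal Q}(P)\ge1-\exp(-cm/(4K))$ such that $\mathbb E_P\varphi_n-\mathbb E_\gamma\varphi_n\to0$ for all tests $\varphi_n$ based on the sample moments of order at most $2K$.*

Part ii) covers the raw and scaled components, any reweighting of them, Monte Carlo calibration, and any rule that selects an order up to $K$ from these components. Thus $\mathcal Q_K$ already has, up to a constant factor, the best resolution available to such procedures.

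**Remark 1.** It is argued in [7] that a finite horizon suffices in practice provided it is not too small. Corollary 3.2 quantifies this in the worst case. For $0<\varepsilon\le1/2$, the least $K$ giving consistency against all log-concave densities with $\Delta_{\mathcal Q}\ge\varepsilon$ is of order $m/\varepsilon$. For small $\varepsilon$, the number $\binom{m+K}{m}-\binom{m+2}{2}$ of terms in (2.1) then lies between $(c/\varepsilon)^m$ and $(C/\varepsilon)^m$. If $K=o(m)$ as $m\to\infty$, some undetected log-concave laws become singular to the whole normal family.

**Remark 2.** Alternatives with independent coordinates suggest the wrong answer. Squared Hellinger distance is subadditive over products, so Theorem 3.1 i) in dimension one gives $\mathrm{TV}(P,\gamma)\le C\sqrt m/K$ for such $P\in\mathcal B(m,K)$. For them, an order $K\gg\sqrt m$ is enough.

### 3.2. Origin of the rate

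For the upper bound, we construct polynomials $q$ such that $q^2\gamma$ is concentrated within distance about $m/\sqrt K$ of a prescribed point. Moment matching transfers this property to $q^2P$, as in the classical Chebyshev–Markov method. Log-concavity then forces $\log(dP/d\gamma)$ to have Lipschitz constant $O(m/\sqrt K)$ on a large ball. Orthogonality to polynomials gains another factor $K^{-1/2}$.

For the lower bound, the basic example has density proportional to
$$
\exp\{-|x|^2/2+a_0\operatorname{dist}(x,\Lambda)^2\}, \tag{3.1}
$$
where $\Lambda$ is a lattice and $a_0>0$ is small. It is log-concave because $\operatorname{dist}(x,\Lambda)^2-|x|^2$ is a minimum of affine functions.

The periodic factor in (3.1) has its frequencies in the dual lattice. When $K\ge m$ and the nonzero frequencies are much longer than $\sqrt K$, it hardly affects the moments of order at most $K$. A small correction then makes them exactly normal. If the dual lattice is a good sphere packing, the periodic factor still fluctuates by an amount of order $m/K$.

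Some ingredients have earlier uses. The near uniformity of a normal law modulo a fine lattice is the smoothing phenomenon of [3, 18]. Periodically modulated normal laws, far from log-concave, serve as hard testing instances in [4]. The correction by projection on Hermite functions is also used to match moments in [20, Appendix Q.4].

## 4. The resolution of the $\mathcal Q=\mathcal{UIR}$ decomposition

For a standardized $X\sim P$, put $R=|X|$ and $U=X/|X|$, with laws $P_R$ and $P_U$. The three departures that the decomposition aims to diagnose are measured by
$$
\Delta_{\mathcal U}=\mathrm{TV}(P_U,\gamma_U),\qquad
\Delta_{\mathcal I}=\mathrm{TV}(P_{(R,U)},P_R\otimes P_U),\qquad
\Delta_{\mathcal R}=\mathrm{TV}(P_R,\gamma_R).
$$
Since $R$ and $U$ are independent under $\gamma$,
$$
\max\{\Delta_{\mathcal U},\ \Delta_{\mathcal I}/3,\ \Delta_{\mathcal R}\}\le\mathrm{TV}(P,\gamma)\le\Delta_{\mathcal U}+\Delta_{\mathcal I}+\Delta_{\mathcal R}. \tag{4.1}
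$$
The next theorem describes how large each departure can be when all components of order at most $K$ have expectation zero.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for all $m\ge2$ and $K\ge2$:*

*i)* $\ c\min(1,m/K)\le\sup_{P\in\mathcal B(m,K)}\Delta_{\mathcal U}(P)\le C\min(1,m/K)$;

*ii)* $\ c\min(1,m/K)\le\sup_{P\in\mathcal B(m,K)}\Delta_{\mathcal I}(P)\le C\min(1,m/K)$;

*iii)* $\ \sup_{P\in\mathcal B(m,K)}\Delta_{\mathcal R}(P)\le C\min(K^{-1/5},m/K)$.

Hence, for log-concave laws, a horizon that does not depend on $m$ suffices to validate the law of the radius to a given accuracy. Validating either the uniformity of the direction or its independence from the radius requires a horizon proportional to $m$.

**Remark 3.** The corrected version of (3.1) gives the lower bound in ii). For i), we use a conical variant. It is periodic in half of the coordinates, with a period proportional to the length of the other half, and its amplitude varies slowly.

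## 5. Conclusions

Against log-concave alternatives to the MVN, the smooth test of [7] has resolution of order $\min(1,m/K)$, and no other use of its components does better. The obstruction affects both the $\mathcal U$ and the $\mathcal I$ diagnoses. Removing it requires a higher order or non-polynomial components.

The statements about tests concern limiting power for fixed $m$ and $K$. The constants have not been optimized and do not yield a numerical choice of $K$. We do not claim that the exponent $1/5$ in Theorem 4.1 iii) is sharp. The resolution for other elliptical null models is not addressed here.

## Appendix A. Proofs and auxiliary results

### A.1. Proof of Proposition 2.1

By the strong law for sample moments, $\mathcal Q_K/n$ tends to the sum of the squared expectations of the $\pi_{k,j,\ell}$, $3\le k\le K$, under the standardized law. Standardization already matches the moments of orders one and two. So the limit vanishes only if that law is in $\mathcal B(m,K)$, which proves i).

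For ii), we use Prokhorov's theorem in its multivariate form (see [2]). It states that, for i.i.d. vectors with finite nonsingular covariance, the central limit theorem holds in total variation as soon as some partial sum has a density.

Let $M(x)$ be the vector of nonconstant monomials of degree at most $K$. It has the same mean and the same nonsingular covariance under $P$ and $\gamma$. The vectors $\partial_iM(x)$, $i\le m$, $x\in\mathbb R^m$, span the whole space, since no nonconstant polynomial has zero gradient. Thus, for some $N$, the polynomial map $(x_1,\dots,x_N)\mapsto\sum_iM(x_i)$ has a surjective differential at one point, and hence almost everywhere. So $\sum_{i\le N}M(X_i)$ has a density under both laws. The two laws of the normalized sample moments therefore converge in total variation to the same normal law. ∎

### A.2. Proof of Theorem 3.1 i)

The first two inequalities are standard. In the last we may assume $K\ge C_0m$ for a large absolute constant $C_0$, since the Hellinger distance is at most $\sqrt2$. Put
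$$
k=\lfloor K/2\rfloor,\qquad \rho=\sqrt k,\qquad \delta=6m/\sqrt k .
$$
Then $\rho$ is large and $\delta/\rho=6m/k$ is small. Recall that if $\psi=\sum_j\psi_j$ with $\psi_j\in\Pi_j$, then $\|\nabla\psi\|^2=\sum_j j\|\psi_j\|^2$.

**Lemma A.1.** *For $|x|\le\rho$ there is $q\in\mathcal P_{k-1}$ with $\|q\|=1$ and $\int|y-x|^2q(y)^2\,d\gamma(y)\le\delta^2$.*

*Proof.* Let $s=m/k<1$, and let $\psi>0$ be such that $\psi^2\gamma=N(x,s\mathbf I_m)$. Then $\|\psi\|=1$, $\|(y-x)\psi\|=m/\sqrt k$, and
$$
\sum_jj\|\psi_j\|^2=\|\nabla\psi\|^2=\tfrac14\big(|x|^2+m(1-s)^2/s\big)\le k/2 .
$$
Let $\mathsf T$ be the contraction that multiplies $\Pi_j$ by $t_j=(1-j/k)_+$. Then $\mathsf T\psi\in\mathcal P_{k-1}$ and $\|\mathsf T\psi\|\ge\langle\mathsf T\psi,\psi\rangle\ge1/2$.

Multiplication by $y_i$ equals $\partial_i+\partial_i^*$, where $\partial_i$ maps $\Pi_j$ into $\Pi_{j-1}$ and its adjoint maps $\Pi_j$ into $\Pi_{j+1}$. Hence
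$$
y_i\mathsf T\psi-\mathsf T(y_i\psi)=\sum_j(t_j-t_{j-1})\partial_i\psi_j+\sum_j(t_j-t_{j+1})\partial_i^*\psi_j .
$$
We have $|t_j-t_{j+1}|\le1/k$, $\sum_i\|\partial_i\psi_j\|^2=j\|\psi_j\|^2$ and $\sum_i\|\partial_i^*\psi_j\|^2=(j+m)\|\psi_j\|^2$. By orthogonality within each sum,
$$
\|(y-x)\mathsf T\psi\|\le\frac m{\sqrt k}+\frac{\sqrt{k/2}+\sqrt{k/2+m}}k\le\frac{3m}{\sqrt k}.
$$
Take $q=\mathsf T\psi/\|\mathsf T\psi\|$. ∎

Let $P\in\mathcal B(m,K)$. Using the log-concave version of its density, put $u=dP/d\gamma$ and $h=\log u\in[-\infty,\infty)$. For every $z$, the function $h-|\cdot-z|^2/2$ is concave.

**Lemma A.2.** *On the ball $|x|\le\rho/2$ we have $-5\delta^2\le h\le25\delta^2$, and $h$ is $31\delta$-Lipschitz.*

*Proof.* For $|x|\le\rho$, take $q$ from Lemma A.1 and set $\nu_0=q^2\gamma$, $\nu_1=q^2P=u\nu_0$. As $2k\le K$, these are probability measures with the same moments of orders one and two. Their common mean $x'$ satisfies $|x'-x|\le\delta$ and $\int|y-x'|^2d\nu_1\le\delta^2$. Nonnegativity of relative entropy and Jensen's inequality give
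$$
0\le\int h\,d\nu_1\le h(x')+\delta^2/2 .
$$
Call a point *good* if $h\ge-\delta^2/2$ there. We have shown that every $x$ with $|x|\le\rho$ is within $\delta$ of a good point.

*Lower bound.* Let $|x|\le\rho-2\delta$. For each unit vector $e$, a good point $z$ within $\delta$ of $x+2\delta e$ satisfies $|z-x|\le3\delta$ and $e\cdot(z-x)\ge\delta$. By separation, $x$ is a convex combination of good points within $3\delta$ of $x$. Concavity of $h-|\cdot-x|^2/2$ yields
$$
h(x)\ge-\delta^2/2-9\delta^2/2=-5\delta^2\qquad(|x|\le\rho-2\delta). \tag{A.1}
$$

*Upper bound.* Let $|x|\le\rho/2$, with $\nu_0$ as above. By Chebyshev's inequality, $\nu_0(|y|>\rho-2\delta)\le\delta^2$ and $\nu_0(|y-x|\le2\delta)\ge3/4$. Since $\int u\,d\nu_0=1$, (A.1) gives
$$
\int(u-1)_+\,d\nu_0=\int(1-u)_+\,d\nu_0\le6\delta^2 .
$$
So some $y$ with $|y-x|\le2\delta$ has $h(y)\le u(y)-1\le8\delta^2$. By midpoint concavity and (A.1),
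$$
h(x)\le2h(y)-h(2y-x)+|x-y|^2\le25\delta^2 .
$$

*Gradient.* By (A.1) and concavity, $h$ is locally Lipschitz on $|x|<\rho-2\delta$. If it is differentiable at $x$, with $|x|\le\rho/2$, then for every unit vector $e$,
$$
-5\delta^2\le h(x-\delta e)\le h(x)-\delta\,e\cdot\nabla h(x)+\delta^2/2 .
$$
Hence $|\nabla h(x)|\le31\delta$. ∎

To finish, let $j=\lfloor k/200\rfloor$. Under both $P$ and $\gamma$, we have $\mathbb E|X|^{2j}\le(m+2j)^j\le(k/50)^j$. So both give the event $|X|>\rho/4$ probability at most $(16/50)^j\le e^{-j}$.

Let $0\le\chi\le1$ be 1-Lipschitz, equal to 1 for $|x|\le\rho/4$ and to 0 for $|x|\ge\rho/2$. Put $g=\chi(u-1)$, a bounded Lipschitz function. If $q\in\mathcal P_k$ and $\|q\|=1$, then $\int q\,d(P-\gamma)=0$ and $\int q^2dP=1$. By the Cauchy–Schwarz inequality,
$$
|\langle g,q\rangle|=\Big|\int(1-\chi)q\,d(P-\gamma)\Big|\le2e^{-j/2}.
$$
The part of $g$ orthogonal to $\mathcal P_k$ has norm at most $\|\nabla g\|/\sqrt k$. Since $\nabla g=(g+\chi)\nabla h+(u-1)\nabla\chi$, Lemma A.2 gives
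$$
\|\nabla g\|\le31\delta(1+\|g\|)+e^{25\delta^2-j/2}.
$$
For large $C_0$ we have $25\delta^2=900(m/k)^2k\le j/4$. Therefore
$$
\|g\|\le186\,\frac mk\,(1+\|g\|)+3e^{-j/4},
$$
and so $\|g\|\le Cm/K$. Finally, $\|\sqrt u-1\|^2\le\|g\|^2+2e^{-j}\le Cm^2/K^2$. ∎

### A.3. A family of periodic densities

Until the last step of Section A.5, assume $K\ge m$. Let $d$ be $m$ or $\lceil m/2\rceil$, and set
$$
\omega=A\sqrt K,\qquad \sigma^2=d/\omega^2\le A^{-2},\qquad \epsilon_A=\exp(-A\sqrt{mK}/20).
$$
All statements below hold once $A$ exceeds an absolute constant. The constants $c,C$ do not depend on $A$ until $A$ is fixed in Section A.5. As $A\to\infty$, both $\epsilon_A/\sigma^2$ and $\epsilon_Ae^{Cm}$ tend to zero uniformly in $K\ge m\ge1$.

We use two results on lattices. Let $v_d\le(2\pi e/d)^{d/2}$ be the volume of the unit ball of $\mathbb R^d$.

* By the Minkowski–Hlawka theorem [5, Chap. 1], there is a lattice $\Gamma\subset\mathbb R^d$ with shortest nonzero vector of length $\omega$ and covolume at most $v_d\omega^d$.
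* By [3, Theorem 2.2], the covering radius of a lattice in $\mathbb R^d$, times the shortest nonzero length in its dual, is at most $d/2$.

Let $\Lambda=\{\lambda:\lambda\cdot\xi\in2\pi\mathbb Z\text{ for all }\xi\in\Gamma\}$ and $D(y)=\operatorname{dist}(y,\Lambda)$. Then
$$
\operatorname{covol}(\Lambda)\ge(2\pi/\omega)^d/v_d,\qquad D\le\pi d/\omega\le\sqrt d/2 . \tag{A.2}
$$
By comparing volumes, at most $(2j+3)^d\le5^{jd}$ points of $\Gamma$ satisfy $j\omega\le|\xi|<(j+1)\omega$, for $j\ge1$. Since $\sqrt d\,\omega\ge Ad$ and $d\ge m/2$,
$$
\sum_{\xi\in\Gamma\setminus\{0\}}e^{-\sqrt d|\xi|/4}\le2e^{-\sqrt d\,\omega/8}\le2e^{-A\sqrt{mK}/12}. \tag{A.3}
$$

Write $\mathsf M$ for the average over $\mathbb R^d/\Lambda$. Periodic functions have their frequencies in $\Gamma$, so Parseval's identity gives the Poincaré inequality $\mathsf M|f-\mathsf Mf|^2\le\omega^{-2}\mathsf M|\nabla f|^2$. Define
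$$
Z(a)=\mathsf Me^{aD^2},\qquad F_a=e^{aD^2}/Z(a).
$$

**Lemma A.3.** *i) For complex $a$ with $|a|\le3$, we have $Z(a)\ne0$ and $\mathsf M|F_a-1|^2\le C\sigma^4\le1$.*

*ii) There is a periodic set $E$ with $\mathsf M1_E=1/2$ and $\mathsf M\big(1_E(F_a-1)\big)\ge ca\sigma^2$ for $0\le a\le1$.*

*Proof.* For i), apply the Poincaré inequality to $e^{aD^2}$, in the manner of [1]. Put $V=\mathsf M|e^{aD^2}-Z(a)|^2$. By (A.2),
$$
V\le(6\pi\sigma^2)^2\,\mathsf M|e^{aD^2}|^2=(6\pi\sigma^2)^2\big(|Z(a)|^2+V\big).
$$
As $|Z(a)|^2+V>0$ and $\sigma$ is small, $Z(a)\neq0$ and $V\le C\sigma^4|Z(a)|^2$.

For ii), the level sets of $D$ are null, so we can choose $r$ such that $E=\{D>r\}$ has $\mathsf M1_E=1/2$. Then $v_dr^d\ge\operatorname{covol}(\Lambda)/2$, and (A.2) gives $r\ge d/(2e\omega)$.

Let $s=1-1/(2d)$. The Voronoi cell of $\Lambda$ at the origin is convex, and $D(y)=|y|$ on it. Dilating by $s$ gives $\mathsf M1_{\{D\le sr\}}\ge s^d/2\ge1/4$. Also $(1-s^2)r^2\ge\sigma^2/(8e^2)$. Thus
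$$
\mathsf M(1_Ee^{aD^2})\ge\tfrac12e^{ar^2},\qquad
\mathsf M(1_{E^c}e^{aD^2})\le\big(\tfrac12-ca\sigma^2\big)e^{ar^2}.
$$
It follows that $\mathsf M(1_EF_a)\ge\frac12(1+ca\sigma^2)$. ∎

### A.4. Construction of the blind alternatives

Write $x=(y,z)\in\mathbb R^d\times\mathbb R^{m-d}$. Let $a_0\in(0,1]$ be an absolute constant, to be chosen in Lemma A.5. Fix a smooth function $0\le b\le1$ supported in $[1/4,4]$ and equal to 1 on $[1/2,2]$. We treat two cases together.

* *Flat case:* $d=m$, $t\equiv1$ and $a(x)\equiv a_0$.
* *Conical case* ($m\ge2$): $d=\lceil m/2\rceil$, $t=|z|/\sqrt{m-d}$ and $a(x)=a_0\,b(t)\,e^{-|y|^2/d}$.

In both cases put $u_0(x)=F_{a(x)}(y/t)$, with $u_0=1$ wherever $a(x)=0$. By (A.2), $e^{-d}\le u_0\le e^d$.

Let $w_j(x)=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2}$ be the Hermite functions, and let $w_\alpha(x)=\prod_iw_{\alpha_i}(x_i)$. The $w_\alpha$ of total degree at most $K$ are orthonormal in $L^2(dx)$ and span $\{qe^{-|x|^2/2}:q\in\mathcal P_K\}$. Below, $\alpha$ ranges over these indices.

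**Lemma A.4.** *If $f$ is measurable and $\Lambda$-periodic with $|f|\le1$, then*
$$
\Big|\int\Big[f(y/t)\,(u_0(x)-1)-\mathsf M\big(f(F_{a(x)}-1)\big)\Big]w_\alpha(x)\,dx\Big|\le2e^{(4-A/12)\sqrt{mK}} .
$$

*Proof.* We first bound $w_\alpha$ off the real space. In one variable, the identity $H_j(x+i\theta)=\sum_l\binom jl(2i\theta)^lH_{j-l}(x)$ gives
$$
|w_j(x+i\theta)|\le e^{\theta^2/2}\sum_{l\le j}\frac{(\sqrt{2j}\,|\theta|)^l}{l!}\,|w_{j-l}(x)| .
$$
By the Cauchy–Schwarz inequality with weight $1+x^2$, we have $\int|w_j|\,dx\le\sqrt{\pi(j+3/2)}\le e^{1+\sqrt j}$. Multiplying over coordinates, for $\theta\in\mathbb R^m$ with $|\theta|\le\sqrt m$,
$$
\int|w_\alpha(x+i\theta)|\,dx\le\exp\big(|\theta|^2/2+\sqrt{2K}\,|\theta|+m+\sqrt{mK}\big)\le e^{4\sqrt{mK}} . \tag{A.4}
$$

Let $c_\xi(a)$, $\xi\in\Gamma$, be the Fourier coefficients of $f(F_a-1)$. By Lemma A.3 they are holomorphic and bounded by 1 on $|a|<3$, and they vanish at $a=0$. The term with $\xi=0$ is the one subtracted in the statement. For $\xi\ne0$, consider
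$$
J_\xi=\int c_\xi(a(x))\,e^{i\xi\cdot y/t}\,w_\alpha(x)\,dx .
$$
Only points with $1/4\le t\le4$ contribute.

For fixed $z$, the function $y\mapsto a(y,z)$ extends to an entire function, of modulus at most $e<3$ on $|\operatorname{Im}y|\le\sqrt d$. The integrand is holomorphic there and has Gaussian decay. By Cauchy's theorem we may replace $y$ by $y+i\sqrt d\,\xi/|\xi|$. With (A.4), this gives
$$
|J_\xi|\le e^{-\sqrt d|\xi|/4}\,e^{4\sqrt{mK}} .
$$
Summing by (A.3) gives the stated bound.

To justify termwise integration, first convolve $f(F_a-1)$ with $N(0,s\mathbf I_d)$. This multiplies $c_\xi$ by $e^{-s|\xi|^2/2}$, so the series converges absolutely and the bound is unchanged. Then let $s\to0$, using dominated convergence and the Lebesgue points of $f$. ∎

Now define
$$
v=\sum_\alpha\Big(\int(u_0-1)w_\alpha\,dx\Big)w_\alpha,\qquad u=u_0-v,\qquad P=u\gamma .
$$
Then $\int(u-1)w_\alpha\,dx=0$ for every $\alpha$. Equivalently,
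$$
\int q\,u\,d\gamma=\int q\,d\gamma\qquad\text{for all }q\in\mathcal P_K. \tag{A.5}
$$

Lemma A.4 with $f=1$ bounds the coefficients of $v$. There are $\binom{m+K}m\le(2eK/m)^m\le e^{C\sqrt{mK}}$ of them. Moreover $|w_j|\le1$ by [9], and $w_j'=\sqrt{j/2}\,w_{j-1}-\sqrt{(j+1)/2}\,w_{j+1}$. So $w_\alpha$ and its first two derivatives along any line of unit speed are bounded by $CmK$. Along any such line, for large $A$,
$$
|v|,\ |v'|,\ |v''|\le\epsilon_A . \tag{A.6}
$$

**Lemma A.5.** *For a small absolute constant $a_0$ and all large $A$, we have $P\in\mathcal B(m,K)$ in both cases.*

*Proof.* We have $u\ge e^{-d}-\epsilon_A>0$. In view of (A.5), only log-concavity remains, and it can be checked locally.

Near a point with $t\notin[1/4,4]$, $\log u_0$ is zero. Near any other point, $\log u_0$ is the minimum of finitely many smooth functions
$$
h_\lambda=aW-L(a),\qquad W=|y/t-\lambda|^2,\qquad L=\log Z .
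$$
Here $\lambda$ ranges over the lattice points nearest to the value of $y/t$ at that point. By (A.2), we may assume $W\le d$ and $1/5\le t\le5$ on the neighbourhood.

Differentiate along a line of unit speed. In the conical case, put $\beta=1+|y|/\sqrt d$. Since $m-d\ge d/2$, we have $|t'|\le C/\sqrt d$ and $|t''|\le C/d$. Hence $|(y/t)'|\le C\beta$ and $|(y/t)''|\le C\beta/\sqrt d$. For $j=0,1,2$, this gives
$$
|W^{(j)}|\le Cd^{1-j/2}\beta^j,\qquad |a^{(j)}|\le Ca_0\,d^{-j/2}\beta^je^{-|y|^2/d}.
$$
As $\beta^2e^{-|y|^2/d}$ is bounded,
$$
|(aW)^{(j)}|\le Ca_0\,d^{1-j/2},\qquad|a^{(j)}|\le Ca_0\,d^{-j/2}.
$$
In the flat case these last two bounds are immediate.

The derivatives $\dot L$ and $\ddot L$ of $L$ with respect to $a$ are the mean and variance of $D^2$ under the density $F_a$. So $0\le\dot L\le d$ and $0\le\ddot L\le d^2$. Therefore
$$
h_\lambda''=(aW)''-\dot L\,a''-\ddot L\,(a')^2\le Ca_0,
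$$
while $h_\lambda\ge-d$, $|h_\lambda'|\le C\sqrt d$ and $|h_\lambda''|\le Cd$. Choose $a_0$ so that $h_\lambda''\le1/4$.

Locally, $\log u$ is the minimum of the functions $h_\lambda+\log(1-ve^{-h_\lambda})$, with $h_\lambda$ replaced by 0 when $t\notin[1/4,4]$. By (A.6), the second derivative of the last term is at most $Cde^d\epsilon_A\le1/4$ for large $A$. So $\log u-|x|^2/4$ is locally a minimum of concave functions, and hence is concave. Thus $P$ is log-concave. ∎

### A.5. Proof of Theorem 3.1 ii) and Theorem 4.1 i), ii)

The upper bounds in Theorem 4.1 i) and ii) follow from (4.1) and Theorem 3.1 i).

For the lower bounds, let $E_*=\{x:y/t\in E\}$. In both cases $\int a\,d\gamma\ge c$. In the conical case this holds because $y$ and $z$ are independent, $\mathbb E_\gamma e^{-|y|^2/d}\ge e^{-1}$, and $\gamma(1/2\le t\le2)$ is positive for each $m$ and tends to 1.

The density of $\gamma$ is $w_0$ times a constant smaller than 1. Apply Lemma A.4 with $f=1_E$ and $\alpha=0$, then Lemma A.3 ii) and (A.6). For large $A$,
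$$
P(E_*)-\gamma(E_*)\ge c\sigma^2\int a\,d\gamma-2\epsilon_A\ge c_1\sigma^2, \tag{A.7}
$$
where $c_1>0$ does not depend on $A$.

**The direction.** In the conical case, $E_*$ is invariant under positive dilations, so it is an event about $U$. Hence $\Delta_{\mathcal U}(P)\ge c_1\sigma^2$.

**The distance to the normal family.** Take the flat case, where $E_*=E$. Let $G$ be normal with covariance at least $\mathbf I_m/4$. Its density modulo $\Lambda$, relative to $\mathsf M$, differs from 1 by at most
$$
\sum_{\xi\ne0}e^{-|\xi|^2/8}\le\epsilon_A, \tag{A.8}
$$
by (A.3). This applies to $\gamma$ too, so $P(E)-G(E)\ge c_1\sigma^2-2\epsilon_A$. By Lemma A.3 i) and (A.6), it also gives
$$
\|u-1\|\le C\sigma^2 . \tag{A.9}
$$

Suppose instead that $G$ has variance below $1/4$ in some direction. The slab of half-width $1/2$ about its mean, orthogonal to that direction, has $G$-probability above $0.68$ and $\gamma$-probability below $0.39$. By (A.9), $\mathrm{TV}(P,G)\ge0.2$. Altogether, $\Delta_{\mathcal Q}(P)\ge c_1\sigma^2/2$ for large $A$.

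**The dependence.** Stay in the flat case, with $m\ge2$, and let $f=1_E-1/2$. We claim that
$$
\|\mathbb E_\gamma(f\mid R)\|+\|\mathbb E_\gamma(f\mid U)\|\le CA^{-1/4}. \tag{A.10}
$$
Let the random matrix $O$ be either uniform on the orthogonal group, or equal to $s\mathbf I_m$ with $s$ uniform on $[1,1+(Am)^{-1/2}]$. Let $O'$ be an independent copy, and put $\bar f(x)=\mathbb Ef(Ox)$.

For a trigonometric polynomial $f=\sum_{\xi\neq0}f_\xi e^{i\xi\cdot x}$,
$$
\|\bar f\|^2=\sum_{\xi,\xi'}f_\xi\overline{f_{\xi'}}\,\kappa(\xi,\xi'),\qquad
\kappa(\xi,\xi')=\mathbb Ee^{-|O^T\xi-O'^T\xi'|^2/2}.
$$
The kernel $\kappa$ is symmetric and nonnegative, so
$$
\|\bar f\|^2\le\mathsf M|f|^2\ \sup_{\xi\ne0}\sum_{\xi'}\kappa(\xi,\xi'). \tag{A.11}
$$
By (A.8), $f\mapsto\bar f$ is continuous from $L^2(\mathsf M)$ to $L^2(\gamma)$. So (A.11) also holds for $f=1_E-1/2$.

Fix $\xi\ne0$ and $O'$. The points of $O'^T\Gamma$ are $\omega$-separated. The vector $O^T\xi$ is uniform either on a sphere of radius at least $\omega$ or on a segment of length at least $\sqrt A$. The uniform law on a sphere is a mixture of uniform laws on great circles. So in both cases the law of $O^T\xi$ is a mixture of uniform laws on arcs or segments of length between $\sqrt A$ and $2\sqrt A\le\omega/4$. On these arcs, each chord is at least half as long as the corresponding subarc.

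At most one point $p$ of $O'^T\Gamma$ lies within $\omega/4$ of such an arc. Parametrize the arc by length as $x(l)$, with $x(l_0)$ nearest to $p$. Then $|x(l)-p|\ge|l-l_0|/4$, so the average of $e^{-|x(l)-p|^2/2}$ is at most $CA^{-1/2}$.

By comparing volumes, at most $((j+3)/2)^m\le2^{jm}$ points of $O'^T\Gamma$ lie within $(j+1)\omega/4$ of $x(l)$, for $j\ge1$. So all the other points contribute at most
$$
\sum_{j\ge1}2^{jm}e^{-j^2\omega^2/32}\le2e^{-A^2/64}.
$$
Thus (A.11) gives $\|\bar f\|\le CA^{-1/4}$.

For orthogonal $O$, we have $\bar f=\mathbb E_\gamma(f\mid R)$. For $O=s\mathbf I_m$, Pinsker's inequality gives
$$
|\mathbb E_\gamma(\bar f\mid U)-\mathbb E_\gamma(f\mid U)|\le\sup_s\mathrm{TV}\big(N(0,s^2\mathbf I_m),\gamma\big)\le\sup_s\sqrt m\,(s-1)=A^{-1/2}.
$$
Since conditional expectation is a contraction, (A.10) follows.

Let $u_R=\mathbb E_\gamma(u\mid R)$ and $u_U=\mathbb E_\gamma(u\mid U)$. The law $P_R\otimes P_U$ has density $u_Ru_U$ with respect to $\gamma$, and
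$$
u-u_Ru_U=(u-1)-(u_R-1)-(u_U-1)-(u_R-1)(u_U-1).
$$
Also $\langle f,u_R-1\rangle=\langle\mathbb E_\gamma(f\mid R),u-1\rangle$, and likewise for $U$. By (A.7), (A.9) and (A.10), for large $A$,
$$
\Delta_{\mathcal I}(P)\ge\langle f,u-u_Ru_U\rangle\ge c_1\sigma^2-CA^{-1/4}\sigma^2-C\sigma^4\ge c_1\sigma^2/2 .
$$

Now fix $A$. Since $\sigma^2\ge m/(2A^2K)$, all three lower bounds are proved for $K\ge m$.

**The case $K<m$.** For Theorem 4.1, it suffices to note that $\mathcal B(m,m)\subset\mathcal B(m,K)$.

For Theorem 3.1 ii), take the flat example $P_1\in\mathcal B(K,K)$. It has $\Delta_{\mathcal Q}(P_1)\ge c_2$ for an absolute constant $c_2>0$. Its Hellinger affinity $\int\sqrt{dP_1\,dG}$ with any normal law $G$ is thus at most $(1-c_2^2)^{1/2}$.

Let $P$ be the product of $N=\lfloor m/K\rfloor\ge m/(2K)$ copies of $P_1$ and a standard normal law on the remaining coordinates. Then $P\in\mathcal B(m,K)$. Under any nonsingular normal law $G$ on $\mathbb R^m$, each block is conditionally normal given the preceding ones. Integrating out the blocks from last to first bounds the affinity of $P$ and $G$ by $(1-c_2^2)^{N/2}$. Total variation is at least one minus the affinity, so $\Delta_{\mathcal Q}(P)\ge1-e^{-cm/K}$. ∎

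### A.6. Proof of Theorem 4.1 iii)

The bound $Cm/K$ follows from Theorem 3.1 i). For the other bound, we combine the usual comparison of characteristic functions (see, e.g., [11]) with a result of Kosov [12, Corollary 5.2]. It states that if $T$ is a quadratic polynomial of a log-concave vector and $\operatorname{Var}T=1$, then the laws of $T$ and $T+s$ are within $C|s|^{1/2}$ in total variation, in any dimension.

Let $j$ be the largest even integer not exceeding $\min(K/2,m)$, and suppose $j\ge2$. The variable $T=(R^2-m)/\sqrt{2m}$ has the same moments up to order $j$ under $P\in\mathcal B(m,K)$ and $\gamma$. In particular, its variance is 1 under both.

As $j\le m$, Bernstein's moment bound for the $\chi^2_m$ law gives $\mathbb ET^j\le(Cj)^{j/2}$. By Taylor's formula, the two characteristic functions of $T$ differ at $s$ by at most
$$
2|s|^j(Cj)^{j/2}/j!\le2e^{-j}\qquad\text{for }|s|\le\Omega:=c\sqrt j .
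$$

Let $V$ be independent of $T$, with density proportional to $(\sin(x/4)/x)^4$. It has finite variance, and its characteristic function vanishes outside $[-1,1]$. By Kosov's bound, adding $V/\Omega$ changes each law of $T$ by at most $C\Omega^{-1/2}$ in total variation.

By Fourier inversion, the two densities of $T+V/\Omega$ differ everywhere by at most $C\Omega e^{-j}$. Each puts mass at most $C/j^2$ outside $[-j,j]$. Hence
$$
\Delta_{\mathcal R}(P)\le C\big(\Omega^{-1/2}+j\Omega e^{-j}+j^{-2}\big)\le C\min(K,m)^{-1/4}.
$$
The final bound is trivial when $j<2$. If $m\ge K^{4/5}$, it is at most $CK^{-1/5}$. If $m<K^{4/5}$, then $\Delta_{\mathcal R}(P)\le Cm/K\le CK^{-1/5}$. ∎
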